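\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}

\def\bx{{\mathbf x}}
\def\bX{{\mathbf X}}
\def\bw{{\mathbf w}}
\def\bk{{\mathbf k}}
\def\cH{{\mathcal H}}
\def\cS{{\mathcal S}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\reals}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Convergence Proof for\\ Robust Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim and Scott that kernelized iteratively re-weighted least squares (KIRWLS) decreases the objective of robust kernel density estimation and approaches its stationary set. The proof counts iterates. Each iterate far from the stationary set lowers a nonnegative objective by a fixed amount, so there are only finitely many of them. The hypotheses are unchanged, and no subsequence, limit of surrogate functions, step length estimate, or lower bound on the weights is needed.

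The representer theorem, the criteria for strict convexity, and the influence function formulas are also given brief, self-contained proofs.
\end{abstract}

\section{Introduction}\label{sec:intro}

The robust kernel density estimator (RKDE) of \citet{kim12} is an $M$-estimate of location in a reproducing kernel Hilbert space, designed for samples that contain outliers. It is computed by a reweighting iteration called KIRWLS. The central guarantee for the method is their Theorem 3: the objective decreases along the iteration, and the distance from the iterates to the stationary set tends to zero, even for a nonconvex loss. This paper simplifies the proof of that theorem.

The original proof imports a majorization property from \citet{huber81} and builds a surrogate objective in two arguments. It passes to the limit in the surrogate along a subsequence, solves the limiting least squares problem, and extracts a second subsequence to reach a contradiction.

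The shortest alternative we know comes from the mean shift algorithm, which is the same iteration in Euclidean space. Combined with the usual treatment of descent sequences \citep{bolte14}, it runs as follows:
\begin{description}
\item[(a)] bound the decrease of the objective from below by the average weight times half the squared step length \citep{comaniciu02};
\item[(b)] show that the average weight stays away from zero \citep[Proposition 1]{yamasaki23}, which takes an argument for losses whose weights can vanish;
\item[(c)] deduce that the steps tend to zero, and from this that the gradients do;
\item[(d)] show that cluster points are stationary and that the sequence approaches its set of cluster points.
\end{description}
We keep only the computation behind (a), and express its outcome through the gradient in place of the step. The average weight then moves to the denominator, where small values help. This removes (b) and (c). In place of (d), one application of the extreme value theorem bounds the number of iterates that are far from the stationary set. The whole proof is Section \ref{ssec:main}, and it relies on no other result in this paper or in \citet{kim12}.

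The ingredients are classical, and only their arrangement is offered as a contribution. The scalar inequality (\ref{eqn:tangent}) is the majorization in \citet{huber81}; see \citet{aftab15} for conditions under which reweighting decreases a robust cost. Reading the update as a gradient step is familiar for mean shift \citep{comaniciu02} and for Weiszfeld's method \citep{beck15}. Combining descent with compactness goes back at least to \citet{zangwill69}. The saving is large relative to the original proof. Relative to (a)--(d) it is more modest, and consists of the steps just named.

Other work has extended the theory in different directions. \citet{vandermeulen13} establish consistency of the RKDE, and \citet{alam17} carry the convergence theorem over to robust covariance operators. \citet{yamasaki23} prove that mean shift converges to a single point, assuming a Lipschitz gradient and the {\L}ojasiewicz property. We neither make those assumptions nor claim that conclusion.

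Section \ref{sec:rkde} fixes notation, and Section \ref{sec:representer} treats the representer theorem. The main theorem is stated in Section \ref{sec:kirwls}. Section \ref{sec:if} concerns the influence function, Section \ref{sec:conclusion} concludes, and all proofs are in Section \ref{sec:proofs}. Results are numbered as in the arXiv version of \citet{kim12}.

\section{Robust Kernel Density Estimation}\label{sec:rkde}

Fix data $\bX_1,\dots,\bX_n\in\reals^d$ and a continuous, radial, positive semi-definite kernel $k_\sigma$ such that each $\Phi(\bx)=k_\sigma(\cdot,\bx)$ is a probability density. Let $\cH$ be its reproducing kernel Hilbert space, so that $g(\bx)=\langle\Phi(\bx),g\rangle$ for $g\in\cH$ and $\|\Phi(\bx)\|$ does not depend on $\bx$. Write $\Phi_i=\Phi(\bX_i)$. Given a differentiable loss $\rho$ on $[0,\infty)$, an RKDE is a minimizer over $\cH$ of
\[
J(g)=\frac1n\sum_{i=1}^n\rho(\|\Phi_i-g\|).
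\]
Put $\psi=\rho'$ and $\varphi(x)=\psi(x)/x$. The conditions on the loss used by Kim and Scott are:
\begin{itemize}
\item[(A1)] $\rho$ is nondecreasing, vanishes at $0$, and is $o(x)$ as $x\to0$;
\item[(A2)] $\varphi$ has a finite limit at $0$, taken as the value $\varphi(0)$;
\item[(A3)] continuity of $\psi$ and $\varphi$;
\item[(A4)] boundedness of $\psi$ and $\varphi$;
\item[(A5)] Lipschitz continuity of $\varphi$.
\end{itemize}
Under (A1) and (A2) we have $\varphi\ge0$. Define
\[
W(g)=\frac1n\sum_{i=1}^n\varphi(\|\Phi_i-g\|),\qquad
V(g)=\frac1n\sum_{i=1}^n\varphi(\|\Phi_i-g\|)\,(\Phi_i-g).
\]
When $W(g)>0$, the numbers $w_i(g)=\varphi(\|\Phi_i-g\|)/(nW(g))$ form a probability vector, and the definitions give
\begin{equation}\label{eqn:mean}
\sum_{i=1}^n w_i(g)\Phi_i=g+\frac{V(g)}{W(g)}.
\end{equation}

\section{Representer Theorem}\label{sec:representer}

The zeros of $V$ are the stationary points of $J$, by the following lemma.

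\begin{lemma}\label{lem:gradient}
Under (A1) and (A2), $J$ is Fr\'echet differentiable with gradient $-V$.
\end{lemma}

Together with (\ref{eqn:mean}), this identifies the RKDE as a weighted kernel density estimate.

\begin{theorem}\label{thm:representer}
Assume (A1) and (A2). If $f$ minimizes $J$ and $W(f)>0$, then $f=\sum_i w_i(f)k_\sigma(\cdot,\bX_i)$. Every minimizer has $W(f)>0$ when $\varphi$ is nonincreasing and not identically zero.
\end{theorem}

The condition $W(f)>0$ is implicit in \citet{kim12}, whose proof divides by this quantity. It cannot simply be deleted. For $n=1$ and $\rho(x)=\max(x-1,0)^2$, every point within unit distance of $\Phi_1$ is a minimizer.

For convex objectives there is a converse.

\begin{theorem}\label{thm:sufficient}
Assume (A1) and (A2), and let $J$ be convex. If $f=\sum_iw_i\Phi_i$, where $\sum_iw_i=1$ and $w_i=c\,\varphi(\|\Phi_i-f\|)$ for a constant $c$, then $f$ minimizes $J$.
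\end{theorem}

The minimizer is unique when $J$ is strictly convex, which can be checked as follows. Let $K=(k_\sigma(\bX_i,\bX_j))_{i,j=1}^n$.

\begin{lemma}\label{lem:convex}
Each of the following makes $J$ strictly convex:
\begin{itemize}
\item[(i)] a nondecreasing, strictly convex $\rho$;
\item[(ii)] a strictly increasing, convex $\rho$, with $K$ positive definite and $n\ge3$.
\end{itemize}
\end{lemma}

\section{KIRWLS Algorithm and Its Convergence}\label{sec:kirwls}

Let $\mathcal D$ be the convex hull of $\Phi_1,\dots,\Phi_n$. From any $f^{(1)}\in\mathcal D$, KIRWLS computes
\begin{equation}\label{eqn:kirwls}
f^{(k+1)}=\sum_{i=1}^n w_i(f^{(k)})\Phi_i=f^{(k)}+\frac{V(f^{(k)})}{W(f^{(k)})}.
\end{equation}
All iterates lie in $\mathcal D$. For the sequence to be defined, the denominators must be positive. We show after the proof that only the first one needs checking.

\begin{theorem}[Main theorem]\label{thm:main}
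Assume (A1)--(A3) with $\varphi$ nonincreasing, and put $\cS=\{g\in\cH:V(g)=0\}$. Along every KIRWLS sequence,
\begin{equation}\label{eqn:descent}
J(f^{(k)})-J(f^{(k+1)})\ \ge\ \frac{\|V(f^{(k)})\|^2}{2\varphi(0)}.
\end{equation}
The values $J(f^{(k)})$ decrease monotonically to a limit, the set $\cS$ is nonempty, and
\[
\inf_{g\in\cS}\|f^{(k)}-g\|\to0\qquad\text{as }k\to\infty.
\]
\end{theorem}

This is Theorem 3 of \citet{kim12} with the added conclusion (\ref{eqn:descent}). That inequality is an equality for the quadratic loss. Summing it gives the rate
\[
\min_{k\le N}\|V(f^{(k)})\|^2\le \frac{2\varphi(0)J(f^{(1)})}{N}.
\]

\begin{corollary}
If in addition $J$ is strictly convex, then the RKDE exists, is unique, and is the limit of $f^{(k)}$ in $\cH$.
\end{corollary}

Indeed, Lemma \ref{lem:gradient} and convexity identify the nonempty set $\cS$ with the set of minimizers, and strict convexity allows only one.

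\section{Influence Function}\label{sec:if}

For a probability measure $\mu$, let $f_\mu$ denote a minimizer of $\int\rho(\|\Phi(\bx)-g\|)\,d\mu(\bx)$ over $g\in\cH$. Fix a distribution $F$ and a point $\bx'$, and set $F_s=(1-s)F+s\delta_{\bx'}$ and $f=f_F$. If $\dot f=\lim_{s\downarrow0}(f_{F_s}-f)/s$ exists in $\cH$, then by the reproducing property the influence function is
\[
IF(\bx,\bx';F)=\lim_{s\downarrow0}\frac{f_{F_s}(\bx)-f(\bx)}{s}=\langle\Phi(\bx),\dot f\rangle .
\]
Write $u_\bx=\Phi(\bx)-f$, $r_\bx=\|u_\bx\|$ and $q(r)=r\psi'(r)-\psi(r)$, and define an operator on $\cH$ by
\[
Mh=\int\Bigl(\varphi(r_\bx)\,h+\frac{q(r_\bx)}{r_\bx^3}\langle u_\bx,h\rangle\,u_\bx\Bigr)\,dF(\bx).
\]
We read $q(r)/r^3$ as $0$ when $r=0$. Like the corresponding formula of Kim and Scott, this one presupposes that $\psi'(r_\bx)$ exists for $F$-almost every $\bx$, and we assume so throughout the section.

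\begin{theorem}\label{thm:if}
Assume (A1)--(A5) and $f_{F_s}\to f$. If $\dot f$ exists, then
\[
M\dot f=\varphi(r_{\bx'})\,u_{\bx'}.
\]
It does exist whenever $M$ has a bounded inverse.
\end{theorem}

For the empirical distribution $F_n$ this becomes a finite linear system. Suppose that $\gamma=nW(f)$ is positive, and put
\begin{gather*}
\bw=(w_i(f))_{i=1}^n,\qquad \bk'=(k_\sigma(\bx',\bX_i))_{i=1}^n,\qquad P=I_n-\mathbf 1\bw^T,\\
Q=\operatorname{diag}\bigl(q(r_{\bX_i})/r_{\bX_i}^3\bigr),\qquad B=P^TQP.
\end{gather*}

\begin{theorem}\label{thm:ifn}
Let $F=F_n$ and $\gamma>0$. Assume (A1)--(A5) and $f_{F_s}\to f$; the latter holds if $J$ is strictly convex. If $\dot f$ exists, then
\[
IF(\bx,\bx';F_n)=\sum_{i=1}^n\alpha_ik_\sigma(\bx,\bX_i)+\alpha'k_\sigma(\bx,\bx'),
\]
where $\alpha'=n\varphi(r_{\bx'})/\gamma$ and $\balpha=(\alpha_i)_{i=1}^n$ satisfies
\begin{equation}\label{eqn:system}
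(\gamma I_n+BK)\balpha=-n\varphi(r_{\bx'})\bw-\alpha'B\bk'.
\end{equation}
If (\ref{eqn:system}) has a unique solution, then $\dot f$ exists.
\end{theorem}

The original statement also requires the kernel matrix of $\bX_1,\dots,\bX_n,\bx'$ to be positive definite. Our proof does not compare coefficients, so this condition is unnecessary.

\section{Conclusions}\label{sec:conclusion}

KIRWLS is a gradient method whose step size $1/W$ is at least $1/\varphi(0)$. Each step therefore lowers the objective by at least a fixed multiple of the squared gradient norm, and the convergence theorem follows by counting. The argument uses nothing about the kernel. It applies to any finitely many vectors in a real Hilbert space, including the tensor product features used for robust covariance operators.

\section{Proofs}\label{sec:proofs}

Section \ref{ssec:main} can be read on its own. Elsewhere we write $\Psi(u)=\varphi(\|u\|)u$.

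\subsection{Proof of Lemma \ref{lem:gradient}}

The map $u\mapsto\rho(\|u\|)$ has gradient $\Psi(u)$. This is the chain rule for $u\ne0$, and follows from $\rho(x)=o(x)$ for $u=0$. Substitute $u=\Phi_i-g$ and average over $i$. \qed

\subsection{Proofs of Theorems \ref{thm:representer} and \ref{thm:sufficient}}

A minimizer has $V(f)=0$, so (\ref{eqn:mean}) gives its representation. Suppose that $\varphi\not\equiv0$ is nonincreasing and $W(f)=0$. Then $\psi$ vanishes on $[\|\Phi_i-f\|,\infty)$ for every $i$, so $J(f)=\sup\rho>0$. Since $J(\Phi_1)\le(1-1/n)\sup\rho$, such an $f$ is not a minimizer.

In Theorem \ref{thm:sufficient} we have $c\ne0$ and $ncV(f)=\sum_iw_i(\Phi_i-f)=0$. A stationary point of a convex function is a minimizer. \qed

\subsection{Proof of Lemma \ref{lem:convex}}

In both cases $\rho$ is convex and strictly increasing, so $J$ is convex. If it is not strictly convex, it is affine between two points $g\ne h$. With $a=\Phi_i-g$ and $b=\Phi_i-h$, both inequalities in
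\[
\rho\Bigl(\frac{\|a+b\|}{2}\Bigr)\le\rho\Bigl(\frac{\|a\|+\|b\|}{2}\Bigr)\le\frac{\rho(\|a\|)+\rho(\|b\|)}{2}
\]
are then equalities, for every $i$. The first equality puts the distinct vectors $a$ and $b$ on a common ray from the origin. Hence $\|a\|\ne\|b\|$, which in case (i) contradicts the second equality. It also follows that every $\Phi_i$ lies on the line through $g$ and $h$. Thus $K$ has rank at most two, contradicting (ii). \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:main}

Because $\varphi$ is nonincreasing, all $r,s\ge0$, in either order, satisfy
\begin{equation}\label{eqn:tangent}
\rho(s)-\rho(r)=\int_r^s t\,\varphi(t)\,dt\le\tfrac12\varphi(r)(s^2-r^2).
\end{equation}
Let $f$ be an iterate and $f+h$ its successor, so that $h=V(f)/W(f)$. Take $r=\|\Phi_i-f\|$ and $s=\|\Phi_i-f-h\|$, for which $s^2-r^2=\|h\|^2-2\langle\Phi_i-f,h\rangle$. Averaging over $i$ gives
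\begin{equation}\label{eqn:chain}
J(f+h)-J(f)\le\tfrac12W(f)\|h\|^2-\langle V(f),h\rangle=-\frac{\|V(f)\|^2}{2W(f)}.
\end{equation}
As $W\le\varphi(0)$, this proves (\ref{eqn:descent}). As $J\ge0$, the values $J(f^{(k)})$ decrease to a limit.

Fix $\epsilon>0$, and remove from $\mathcal D$ all open balls of radius $\epsilon$ centered in $\cS$. What remains is a compact set $C$, since $\mathcal D$ is the convex hull of finitely many points. The continuous function $V$ has no zero in $C$, so $\|V\|^2/(2\varphi(0))\ge m$ on $C$ for some $m>0$. By (\ref{eqn:descent}), each visit to $C$ lowers $J$ by at least $m$, so there are at most $J(f^{(1)})/m$ visits. Every other iterate is within $\epsilon$ of a point of $\cS$. Hence $\cS$ is nonempty, and the distance from $f^{(k)}$ to $\cS$ tends to zero. \qed

\medskip
\noindent\emph{Remark.} The iteration is defined for all $k$ as soon as $W(f^{(1)})>0$. Let $W(f)>0$, and call the two distances above $r_i$ and $s_i$. The equality in (\ref{eqn:chain}) shows that $\sum_i\varphi(r_i)(s_i^2-r_i^2)\le0$. Some $i$ therefore has $\varphi(r_i)>0$ and $s_i\le r_i$. Then $\varphi(s_i)>0$, and so $W(f+h)>0$.

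\subsection{Proof of Theorem \ref{thm:if}}

We linearize the estimating equation, as is customary for $M$-estimators \citep{huber81}. By (A4), the map $u\mapsto\rho(\|u\|)$ is Lipschitz, so we may differentiate under the integral sign. Thus $f_\mu$ is a zero of $V_\mu(g)=\int\Psi(\Phi(\bx)-g)\,d\mu(\bx)$.

Since $\varphi'(r)/r=q(r)/r^3$, the integrand defining $Mh$ is the Fr\'echet derivative of $\Psi$ at $u_\bx$, applied to $h$. At $u_\bx=0$ this follows from continuity of $\varphi$. The vectors $u_\bx$ are uniformly bounded, and $\Psi$ is Lipschitz on bounded sets by (A4) and (A5). Hence
\[
\frac{\|\Psi(u_\bx-h)-\Psi(u_\bx)+D\Psi(u_\bx)h\|}{\|h\|}
\]
is uniformly bounded for small $h\ne0$, and tends to zero almost everywhere as $h\to0$. Dominated convergence and $V_F(f)=0$ give $V_F(f+h)=-Mh+o(\|h\|)$.

Put $h_s=f_{F_s}-f$, which tends to zero. The equation $V_{F_s}(f_{F_s})=0$ reads $(1-s)V_F(f+h_s)+s\Psi(u_{\bx'}-h_s)=0$, so
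\begin{equation}\label{eqn:linear}
Mh_s+o(\|h_s\|)=s\Psi(u_{\bx'})+o(s).
\end{equation}
If $\dot f$ exists, divide by $s$ and let $s\downarrow0$. If $M$ has a bounded inverse, (\ref{eqn:linear}) gives first $\|h_s\|=O(s)$ and then $h_s/s\to M^{-1}\Psi(u_{\bx'})$. \qed

\subsection{Proof of Theorem \ref{thm:ifn}}

Define $A:\reals^n\to\cH$ by $A\mathbf c=\sum_ic_i\Phi_i$. Then $A^*A=K$ and $A^*\Phi(\bx')=\bk'$. Theorem \ref{thm:representer} gives $f=A\bw$, so $\Phi_i-f=AP^T\mathbf e_i$ for the standard basis vectors $\mathbf e_i$. Consequently $nM=\gamma I+ABA^*$, and the equation of Theorem \ref{thm:if} rearranges to
\[
\dot f=A\balpha+\alpha'\Phi(\bx'),\qquad\text{where}\quad
\balpha:=-\gamma^{-1}\bigl(n\varphi(r_{\bx'})\bw+BA^*\dot f\bigr).
\]
Substituting $A^*\dot f=K\balpha+\alpha'\bk'$ into the definition of $\balpha$ yields (\ref{eqn:system}).

If that system has a unique solution, then $G=\gamma I_n+BK$ is invertible. Multiplying out shows that $\gamma^{-1}(I-AG^{-1}BA^*)$ is the inverse of $nM$, so $\dot f$ exists by Theorem \ref{thm:if}.

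Finally, let $J$ be strictly convex and fix $\epsilon>0$. Let $E$ be the span of the $\Phi_i$, enlarged by one orthogonal direction if there is one. For each $g\in\cH$, some point of $E$ has the same distances as $g$ to $f$ and to all the $\Phi_i$: keep the projection of $g$ on the span and the length of its orthogonal part. Since $E$ is finite-dimensional, $J$ attains its minimum on the sphere $\|g-f\|=\epsilon$. That minimum is $J(f)+\eta$ with $\eta>0$, and convexity gives $J(g)\ge J(f)+\eta$ whenever $\|g-f\|\ge\epsilon$. On the other hand, optimality of $f_{F_s}$ and $\rho\ge0$ give
\[
J(f_{F_s})\le J(f)+\frac{s}{1-s}\,\rho(r_{\bx'}).
\]
Hence $\|f_{F_s}-f\|<\epsilon$ for all small $s$. \qed

\end{document}
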